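# REINFORCE with Normalized Networks Converges at Any Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** REINFORCE is commonly run with a constant learning rate, a regime in which stochastic gradient methods do not converge in general. Convergence at an arbitrary constant learning rate is known for tabular policies, and for multi-armed bandits whose linear features preserve the order of the rewards. This paper treats a class of deep normalized softmax policies, in partially observed environments with smooth feature densities, without any realizability assumption. We first show that gradient noise makes the norm of every layer grow as $t^{1/3}$, which anneals both the temperature and the step size. We deduce that, for every learning rate and initialization, the expected return converges almost surely and the weight directions approach the critical set of the value of the *greedy* policy. At a nondegenerate limit, the regret with respect to that limit is equivalent to $\|w(T)\|^2/(4\eta)$, where $w(T)$ is the weight vector and $\eta$ the learning rate. Finally, an example shows that REINFORCE can start from an optimal stochastic policy and converge almost surely to nearly the worst possible return.

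## 1. Introduction

REINFORCE [1] performs stochastic gradient ascent on the expected return of a parametric policy. Its classical analyses require a learning rate that decreases, or that is tuned to the target accuracy [2, 3]. With a constant learning rate the noise does not average out, and it is unclear whether the algorithm converges at all.

Mei et al. [4] proved that it does in tabular bandits, whatever the learning rate. Robertson et al. [5] extended this to tabular finite-horizon Markov decision processes (MDPs). Lin et al. [6] extended it to linear features in a bandit without context, under ordering conditions on the features. In all these results the policy class can approach an optimal deterministic policy, and the state space is finite. They leave open the situation in which function approximation is normally used: *does constant-rate REINFORCE converge with continuous observations and a misspecified, possibly nonlinear policy class, and if so, to what?*

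We answer this question for policies made of a regular normalized network followed by a linear softmax head. Log-linear policies are the case without hidden layers. The norm of a normalized layer is known to act as an adaptive inverse learning rate [7, 8, 9]. The head is not normalized, and its norm sets the inverse temperature of the policy. We prove that it nevertheless obeys the same law asymptotically, because a symmetry across decision boundaries makes its radial drift negligible compared with the effect of the noise.

**Section 2** describes the model and estimates the gradient at low temperature. **Section 3** determines the growth of the norms and proves convergence. **Section 4** studies the limit policy and the regret. **Section 5** discusses earlier work. Complete proofs are in the appendix.

The paper contributes:

- to our knowledge, the first convergence theorem for REINFORCE at any constant learning rate that covers deep policies, misspecification and partial observability;
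- the identification of the objective that it optimizes in the long run, with a sharp almost sure rate;
- an exact regret law at nondegenerate limits, and convergence to a strict local maximum for log-linear policies and almost every linear perturbation of the reward;
- an example showing that the optimality conclusion of [4, 5, 6] fails in this setting, at every learning rate.

## 2. Framework and effective quantities

### 2.1. Normalized softmax policies

An episode has $H$ steps and $K\ge2$ actions. At step $h$, the environment reveals a feature vector $x_{h,b}\in\mathbb R^d$, $d\ge2$, for each action $b$.

The parameters are $w=(w_0,w_1,\dots,w_n)$, with a head $w_0\in\mathbb R^d$ and $n\ge0$ nonzero hidden groups $w_i$. We write $w_i=r_iu_i$ with $r_i=\|w_i\|$, choosing the unit vector $u_0$ arbitrarily if $w_0=0$. The direction $u=(u_0,\dots,u_n)$ lies in a product of unit spheres $\mathcal M$. The symbol $\nabla$ denotes the gradient on $\mathcal M$, and $\nabla_i$ its $i$-th block.

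The network $\Phi(\cdot\,;v):\mathbb R^d\to\mathbb R^d$ is normalized, meaning that it depends only on $v=(u_1,\dots,u_n)$. With $r=r_0$, action $b$ is played at step $h$ with probability

$$\sigma_{h,b}=\frac{e^{r z(x_{h,b};u)}}{\sum_{b'}e^{r z(x_{h,b'};u)}},\qquad z(x;u)=\langle u_0,\Phi(x;v)\rangle .$$

Log-linear policies correspond to $n=0$ and $\Phi(x)=x$.

Let $R$ be the return of an episode and $J(w)=J_r(u)$ its expectation. The **greedy value** $V(u)$ is the expected return of the deterministic policy that always plays the action with the highest score $z$.

### 2.2. Generic REINFORCE scheme

The environment restarts independently at each episode. Within an episode it may have a hidden state and depend on the whole history.

Let $X\in\mathbb R^N$, $N=dKH$, collect the features of an episode. Let $p_a(X)$ be their density when a fixed action sequence $a=(a_1,\dots,a_H)$ is played. Under the policy, $\tau=(X,a)$ has density $p_a(X)\prod_h\sigma_{h,a_h}$.

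Set $G_h=R-B_h$, where the baseline $B_h$ is a fixed function of what is observed before $a_h$ is drawn. This includes the total return and the reward-to-go. The law of $(R,G_1,\dots,G_H)$ given $\tau$ does not depend on $w$. REINFORCE samples one episode per update:

$$w(t+1)=w(t)+\eta\,g(t),\qquad g=\sum_hG_h\,\partial_w\log\sigma_{h,a_h}.$$

Define the tangential and radial signals

$$m=\sum_{h,b}G_h\sigma_{h,b}\big(\nabla z(x_{h,a_h};u)-\nabla z(x_{h,b};u)\big),$$

$$\kappa=\sum_{h,b}G_h\sigma_{h,b}\big(z(x_{h,a_h};u)-z(x_{h,b};u)\big).$$

The chain rule and the likelihood-ratio identity give

$$g_0=m_0+\kappa u_0,\qquad g_i=\frac{r}{r_i}m_i\ \ (i\ge1),\qquad r\,\mathbb Em=\nabla J_r,\qquad \mathbb E\kappa=\partial_rJ_r. \tag{1}$$

Since $m_i\perp u_i$, the hidden radii never decrease and the scheme is well defined.

### 2.3. Hypotheses

A *tie* at $u$ is a pair $(x,x')$ with $z(x;u)=z(x';u)$. Its *sensitivity* is $\nu=\nabla z(x;u)-\nabla z(x';u)$.

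A function is *rapidly decreasing* if it is bounded by $C_j(1+\|X\|)^{-j}$ for every $j$. It is *Schwartz* if it is smooth and all its derivatives, including the function itself, are rapidly decreasing. We assume the following throughout.

- **(H1) Regular network.** $\Phi$ is smooth in $(x,v)$, and each derivative grows at most polynomially in $x$. Each $\Phi(\cdot\,;v)$ is a diffeomorphism, with $D_x\Phi$ and $(D_x\Phi)^{-1}$ uniformly bounded.
- **(H2) Active layers.** For every $u$ and $i\ge1$, there are ties arbitrarily close to $(0,0)$ with $\nu_i\ne0$.
- **(H3) Smooth environment.** The functions $p_a$ and $f_a=p_a\mathbb E[R\mid\tau]$ are Schwartz. The functions $p_a\mathbb E[G_h\mid\tau]$ and $f_{a,h}=p_a\mathbb E[G_h^2\mid\tau]$ are continuous. The function $p_a\mathbb E[R^4+G_h^4\mid\tau]$ is rapidly decreasing.
- **(H4) Excitation.** For some $c>0$, we have $p_a(X)\ge c$ and $\mathbb P(\min_hG_h\ge c\mid\tau)\ge c$ whenever all features have norm at most $c$.

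Log-linear policies satisfy (H1) and (H2). So do weight-normalized residual networks with contractive blocks, of any depth, when $d\ge3$ (Appendix A).

For (H3) and (H4), take any finite partially observed MDP with rewards between two positive constants, and let $G_h$ be the total return or the reward-to-go. Perturb arbitrary features by independent Gaussian noise of any positive variance. All the functions in (H3) are then finite combinations of Gaussian densities, and both hypotheses hold.

No hypothesis relates the rewards to the policy class.

### 2.4. Effective quantities

We call $u$ **identifiable** if, for every nonzero $e\in T_u\mathcal M$, there are ties arbitrarily close to $(0,0)$ with $\langle e,\nu\rangle\ne0$. For log-linear policies every $u$ is identifiable, as the ties $(\varepsilon e,0)$ show.

**Lemma 1 (Gradient at low temperature).** *The function $V$ is smooth. The following hold for $r\ge1$, uniformly in $u$.*

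1. *We have $\|\nabla J_r-\nabla V\|\le C/r$, $\ |\partial_rJ_r|\le C/r^3$ and $|J_r-V|\le C/r^2$. An episode contains a non-greedy action with probability at most $C/r$.*
2. *For $1\le q\le4$, we have $\mathbb E\|m\|^q+\mathbb E|r\kappa|^q\le C/r$.*
3. *As $r\to\infty$, the matrix $r\,\mathbb E[mm^\top]$ converges uniformly to a continuous matrix $\Gamma(u)$ with range in $T_u\mathcal M$.*
4. *The trace $s_i(u)$ of the $i$-th diagonal block of $\Gamma(u)$ is positive for $0\le i\le n$. If $u$ is identifiable, $\Gamma(u)$ is positive definite on $T_u\mathcal M$.*

To first order, $u_i$ moves by $(\eta/r_i^2)\,rm_i$. REINFORCE thus acts on $\mathcal M$ as stochastic gradient ascent on $V$, with gradient estimate $rm$ and effective learning rates $\eta/r_i^2$. The variance of this estimate diverges as the policy becomes deterministic. Convergence therefore depends on the relative growth of the radii, whose consequences are anticipated in Table 1.

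*Table 1: Effective quantities after $t$ episodes.*

| Quantity | Expression | Order |
|---|---|---|
| Temperature | $1/r$ | $t^{-1/3}$ |
| Effective learning rate | $\eta/r_i^2$ | $t^{-2/3}$ |
| Variance of $rm_i$ | $\sim r\,s_i(u)$ | $t^{1/3}$ |

## 3. REINFORCE anneals itself

### 3.1. Radius dynamics

**Theorem 2 (Growth of the radii).** *For every $\eta>0$ and every initialization, almost surely,*

$$r(T)^3\sim\frac{3\eta^2}{2}\sum_{t<T}s_0(u(t)), \tag{2}$$

*and, for every $0\le i\le n$,*

$$r_i(T)^4\sim2\eta^2\sum_{t<T}\|r(t)m_i(t)\|^2\sim2\eta^2\sum_{t<T}r(t)\,s_i(u(t)). \tag{3}$$

*In particular, every radius is $\Theta(T^{1/3})$.*

*Sketch of proof.* The mean increment of $r^2$ is $2\eta r\,\partial_rJ_r+\eta^2\mathbb E\|g_0\|^2$. The first term is $O(r^{-2})$, while the second is positive and of order $r^{-1}$. The second dominates for large $r$, however small $\eta$ is. This gives transience, and a martingale law of large numbers gives the equivalents. See Appendix C.1.

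By (3), each effective learning rate is equivalent to $(2\sum_t\|rm_i\|^2)^{-1/2}$. This is an AdaGrad schedule, and it applies to the head as well as to the normalized layers.

### 3.2. Convergence

**Theorem 3 (Convergence at any learning rate).** *For every $\eta>0$ and every initialization, almost surely:*

1. *$J(w(t))$ and $V(u(t))$ converge to the same critical value of $V$;*
2. *$\nabla V(u(t))\to0$ and $u(t+1)-u(t)\to0$;*
3. *$\displaystyle\frac1T\sum_{t<T}\|\nabla V(u(t))\|^2=O(T^{-1/3})$.*

*Sketch of proof.* Between episodes $j^3$ and $(j+1)^3$, the effective learning rates sum to a quantity of order one, while the accumulated noise vanishes. Hence $V$ increases over such a block unless its gradient is small. Sard's theorem then excludes oscillation. See Appendix C.2.

The usual criterion $\partial_wJ\to0$ would be uninformative here, since it holds along *any* sequence whose radii all diverge. Theorem 3 concerns the gradient of the greedy value, which does not vanish merely because the softmax saturates.

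## 4. The limit policy

### 4.1. An exact regret law

A critical point of $V$ is *nondegenerate* if its Hessian is invertible.

**Theorem 4 (Regret and weight norm).** *Let $u^*$ be a nondegenerate critical point of $V$, and put $s_i=s_i(u^*)$. Almost surely on the event $\{u(t)\to u^*\}$,*

$$\sum_{t<T}\big(V(u^*)-J(w(t))\big)\ \sim\ \frac{\|w(T)\|^2}{4\eta}\ \sim\ \frac1{4\eta}\Big(\frac{3\eta^2s_0T}{2}\Big)^{2/3}\sum_{i=0}^n\sqrt{\frac{s_i}{s_0}}, \tag{4}$$

*and the average in Theorem 3(3) is $\Theta(T^{-1/3})$. If $u^*$ is identifiable and is not a local maximum, this event has probability zero.*

*Sketch of proof.* Along each tangent eigendirection, the noise increases the square of the corresponding coordinate of $w$. Convergence of $u(t)$ forces the curvature of $V$ to cancel this increase. The cancellation is impossible in a noisy unstable direction, and summing it over all directions gives (4). See Appendix D.1.

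The Hessian does not appear in (4). The regret with respect to the limit can therefore be read off the norm of the weights.

For deep policies, Theorem 4 is conditional on a nondegenerate limit. For log-linear policies this condition is generic.

**Corollary 5 (Generic local optimality).** *Consider log-linear policies, and add $\langle\beta,x_{1,a_1}\rangle$ to the return, leaving the baselines unchanged. For Lebesgue-almost every $\beta\in\mathbb R^d$, every $\eta>0$ and every initialization, $u(t)$ converges almost surely to a strict local maximum $u^*$ of the greedy value, and (4) holds.*

### 4.2. Loss of stochastic optima

Under partial observability, the best memoryless policy may be stochastic [10]. The ability to learn such policies is a standard argument for policy gradient methods [2]. Theorem 2 shows that, under our hypotheses, constant-rate REINFORCE cannot retain them.

**Proposition 6 (From the optimum to nearly the worst return).** *For every $\varepsilon>0$, there is an environment satisfying (H3) and (H4), with $H=K=2$ and $R\in\{1,2\}$, in which $w=0$ is a global maximizer of $J$ over log-linear policies and $J(0)=3/2$. Yet, for every $\eta>0$ and every initialization, including $w(0)=0$, almost surely $\lim_tJ(w(t))\le1+\varepsilon$.*

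## 5. Related work

**Policy gradient at any learning rate.** The closest results are [4, 5, 6]. They prove global optimality for tabular or order-preserving parameterizations. Our theorems do not contain theirs, since we need feature densities. They cover instead continuous observations, hidden states, trained hidden layers and arbitrary misspecification. Proposition 6 shows that global optimality is then false.

**Normalization and adaptive steps.** Arora et al. [7] and Wu et al. [8] showed that the growth of scale-invariant weights tunes their learning rate. The convergence guarantees of [7] still require a suitable learning rate for the remaining parameters. Roburin et al. [9] expressed the update as a step on the unit sphere and identified the fourth power of the radius with an AdaGrad accumulator, up to a higher-order term. We use that representation for the hidden groups and control the higher-order term almost surely. The head requires a separate argument.

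**Decision boundaries and one-third laws.** Boundary expansions of smoothed decision rules appear in the maximum score estimator of Horowitz [11], where kernel symmetry cancels the leading bias, and in direct loss minimization [12]. One-third exponents were derived for the online perceptron [13], the hinge loss [14] and softmax cross-entropy [15], in teacher–student models with Gaussian inputs. Kühn et al. [15] also use pairwise boundary layers. In their setting the loss itself drives the norm upward. Here the norm grows through noise, even when the objective pulls it down.

**Stochastic approximation.** Our transience argument is of Lamperti type [16], and the use of Sard's theorem follows the dynamical systems approach [17]. Avoidance of unstable points goes back to Pemantle [18]. The balance behind (4) is a pathwise, nonstationary counterpart of the fluctuation–dissipation relations of Yaida [19].

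## 6. Conclusion

With smooth feature densities and a regular normalized network, REINFORCE converges in value at every constant learning rate. Its own noise supplies the schedules for the step size and the temperature, and its long-run objective is the value of the greedy policy.

The results are asymptotic, and we give no useful bound on the time needed to reach the low-temperature regime. Non-invertible networks, weight decay and entropy bonuses are outside our hypotheses.

# Supplementary Material

## Appendix A. Hypotheses for residual networks

Let $d\ge3$. Define $\Phi(x;v)=y_n$ by

$$y_0=x,\qquad y_i=y_{i-1}+U_i\,\phi\!\left(\frac{W_i}{\|W_i\|_F}\begin{pmatrix}y_{i-1}\\1\end{pmatrix}\right).$$

The trained group $w_i$ is the matrix $W_i$, of any width at least $d$. The matrix $U_i$ is fixed and has rank $d$. The activation $\phi$ is smooth, with $\phi'>0$ and bounded derivatives of every positive order, as for tanh or softplus. We require $\|U_i\|_{\rm op}\sup\phi'<1$.

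**Validity of (H1).** Each block is the identity plus a uniform contraction. It is therefore a diffeomorphism whose differential and inverse differential are bounded, as in [20]. Polynomial growth of the derivatives follows from the chain rule.

**Validity of (H2).** Put $y=y_{i-1}$. The Euclidean gradient of $z$ with respect to the normalized matrix is

$$F(y)=\gamma(y)\,(y^\top,1),\qquad \gamma=\operatorname{diag}(\phi')\,U_i^\top(\partial y_n/\partial y_i)^\top u_0\ne0 .$$

If the derivative of $F$ in a direction $\dot y$ vanishes, its last column gives $\dot\gamma=0$, and the other columns then give $\dot y=0$. Thus $F$ is an immersion, also as a function of $x$.

The map $\nabla_iz$ is $F$ followed by a fixed projection with one-dimensional kernel. On the hypersurface $\{x:z(x;u)=z(0;u)\}$, its differential has rank at least $d-2\ge1$. It is therefore not constant near $0$ on this hypersurface, which gives (H2).

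## Appendix B. Results in Section 2

We prove Lemma 1. Its first three parts use only (H1) and (H3).

**Straightening the scores.** Cover $\mathcal M$ by finitely many relatively compact charts, near each of which there is a smooth orthogonal matrix $Q(u)$ with first column $u_0$. Apply the change of variables

$$x=\Theta(y;u)=\Phi^{-1}(Q(u)y;v)$$

to each feature vector. The score of $x_{h,b}$ becomes the first coordinate $z_{h,b}$ of $y_{h,b}$. In the new variables $Y\in\mathbb R^N$, the policy no longer depends on $u$.

For a function $f(X)$, write $\tilde f(Y;u)=f(\Theta(Y;u))\,|\det D_Y\Theta|$. By (H1), the derivatives of $\Theta$ grow at most polynomially and $\|\Theta(y;u)\|\ge\|y\|/C-C$. Hence $\tilde f$ is rapidly decreasing, uniformly in $u$, whenever $f$ is. If $f$ is Schwartz, the same holds for all derivatives of $\tilde f$ in $(Y,u)$.

**Slab estimates.** A *gap* is a linear form $\zeta=z_{h,b}-z_{h,b'}$ with $b\ne b'$. It satisfies

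$$\sigma_{h,b}\sigma_{h,b'}\le\min(\sigma_{h,b},\sigma_{h,b'})\le e^{-r|\zeta|}. \tag{5}$$

Let $\varphi$ be rapidly decreasing, and let $\zeta,\zeta'$ be linearly independent gaps. Integrating first along the kernel of the gaps involved gives

$$\int|\varphi|(1+r|\zeta|)^4e^{-r|\zeta|}\,dY\le\frac Cr,\qquad \int|\varphi|\,e^{-r(|\zeta|+|\zeta'|)/2}\,dY\le\frac C{r^2}. \tag{6}$$

**Value and gradient.** Let $P_a^r=\prod_h\sigma_{h,a_h}$, and let $P_a^\infty$ indicate that each $a_h$ has maximal score. Then

$$J_r(u)=\sum_a\int\tilde f_a(Y;u)P_a^r(Y)\,dY,$$

and $V$ is given by the same formula with $P_a^\infty$. Differentiation under the integral shows that $V$ is smooth.

By (5), $|P_a^r-P_a^\infty|\le\sum_\zeta e^{-r|\zeta|}$ almost everywhere. Applying (6) to $\nabla\tilde f_a$ gives the gradient estimate. Applying it to $\tilde p_a$ bounds the probability of a non-greedy action.

**Radial derivative.** We have

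$$\partial_rP_a^r=\sum_h\sum_{b\ne a_h}P_a^r\,\sigma_{h,b}\,\zeta,\qquad \zeta=z_{h,a_h}-z_{h,b}.$$

Each term is odd under the reflection $S$ that exchanges $z_{h,a_h}$ and $z_{h,b}$. In its integral we may therefore replace $\tilde f_a$ by $(\tilde f_a-\tilde f_a\circ S)/2$.

Put $\bar Y=(Y+SY)/2$. Every point of the segment from $Y$ to $SY$ has norm at least $\|\bar Y\|$, so

$$|\tilde f_a(Y;u)-\tilde f_a(SY;u)|\le C|\zeta|(1+\|\bar Y\|)^{-N}.$$

Integrating over the hyperplane containing $\bar Y$ and using (5) yields

$$|\partial_rJ_r|\le C\int_{\mathbb R}\zeta^2e^{-r|\zeta|}\,d\zeta\le C/r^3 .$$

Since $J_r\to V$, integration in $r$ gives $|J_r-V|\le C/r^2$. This proves part 1.

**Moments.** Write $m=\sum_hG_h\psi_h$, where

$$\psi_h=\sum_{b\ne a_h}\sigma_{h,b}\nu_{h,b},\qquad \nu_{h,b}=\nabla z(x_{h,a_h};u)-\nabla z(x_{h,b};u).$$

Jensen's inequality gives $\|\psi_h\|^q\le\sum_{b\ne a_h}\sigma_{h,b}\|\nu_{h,b}\|^q$. Taking the expectation adds the factor $\sigma_{h,a_h}$. The function $p_a\mathbb E[|G_h|^q\mid\tau]\,\|\nu_{h,b}\|^q$ is rapidly decreasing, so (5) and (6) give $\mathbb E\|m\|^q\le C/r$. For $r\kappa$, replace $\nu_{h,b}$ by $r\zeta$. This proves part 2.

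**Covariance.** Expand $\mathbb E[mm^\top]$ over pairs $(h,b),(h',b')$ with $b\ne a_h$ and $b'\ne a_{h'}$. If the two pairs differ, their gaps are linearly independent and

$$P_a^r\sigma_{h,b}\sigma_{h',b'}\le e^{-r(|\zeta|+|\zeta'|)/2}.$$

These terms are $O(r^{-2})$ by (6).

In a diagonal term, let $Y'$ collect all coordinates except $z_{h,b}$, and substitute $z_{h,b}=z_{h,a_h}-s/r$. Let $\ell$ be the logistic function. For almost every $Y'$,

$$P_a^r\sigma_{h,b}^2\longrightarrow \ell(s)\ell(-s)^2\,P_a^\infty\big|_{\zeta=0},\qquad\text{and}\qquad\int_{\mathbb R}\ell(s)\ell(-s)^2\,ds=\frac12 .$$

The full integrand is dominated by $C(1+\|Y'\|)^{-N}e^{-|s|}$. By continuity of $f_{a,h}$, whenever $r\to\infty$ and the direction tends to $u$, the matrix $r\,\mathbb E[mm^\top]$ tends to

$$\Gamma(u)=\frac12\sum_a\sum_h\sum_{b\ne a_h}\int\Big[\tilde f_{a,h}\,P_a^\infty\,\nu_{h,b}\nu_{h,b}^\top\Big]_{\zeta=0}\,dY'. \tag{7}$$

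This expression is continuous in $u$ by dominated convergence, and its range is in $T_u\mathcal M$. Compactness makes the convergence uniform. This proves part 3.

**Positivity.** Let $(x,x')$ be a tie in the open ball of radius $c$, with $\langle e,\nu\rangle\ne0$. Take $x_{1,1}=x$ and $x_{1,2}=x'$. Since $z(\cdot\,;u)$ is an open map, we can place the other features of step 1 in this ball with strictly smaller scores. We can also place the features of each later step in the ball with distinct scores.

Let $a$ be the greedy sequence with $a_1=1$. By (H4), $f_{a,1}\ge c^4$ near this configuration. The term $(h,b)=(1,2)$ of (7) thus gives $e^\top\Gamma(u)e>0$.

This proves the claim for identifiable $u$, and gives $s_i>0$ for $i\ge1$ by (H2). For $i=0$, any tie with $x\ne x'$ has $\nu_0=\Phi(x;v)-\Phi(x';v)\ne0$. Such ties exist near $(0,0)$ because $d\ge2$. ∎

## Appendix C. Results in Section 3

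We write $\mathbb E_t$ for the expectation given the first $t$ episodes, and $\Delta F=F(t+1)-F(t)$. By compactness, each $s_i$ lies between two positive constants.

We use three standard facts [21, Chapter 2]. Here $\varepsilon_t$ are martingale differences with finite conditional variances.

- **(T1)** Almost surely, $\sum_t\varepsilon_t$ converges where $\sum_t\mathbb E_t\varepsilon_t^2<\infty$. Elsewhere, $\sum_{t<T}\varepsilon_t=o\big((\sum_{t<T}\mathbb E_t\varepsilon_t^2)^{2/3}\big)$. In particular, this sum is $o(b_T)$ wherever $b_T\to\infty$ and $\sum_{t<T}\mathbb E_t\varepsilon_t^2=O(b_T^{3/2})$.
- **(T2)** A series of nonnegative adapted terms converges almost surely where the series of their conditional expectations does.
- **(T3)** The Burkholder–Rosenthal inequality: over a finite time interval,
$$\mathbb E\max_T\Big|\sum_{t<T}\varepsilon_t\Big|^4\le C\,\mathbb E\Big(\sum_t\mathbb E_t\varepsilon_t^2\Big)^2+C\sum_t\mathbb E\varepsilon_t^4 .$$

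### C.1. Proof of Theorem 2

**Exit from every ball.** Fix $\rho$ and suppose $r\le\rho$. Consider the event on which:

- all features have norm at most $c$, and $|z(x_{1,1};u)-z(x_{1,2};u)|\ge c'$;
- every action played is greedy;
- every $G_h$ is at least $c$.

The maps $\Phi(\cdot\,;v)$ are uniformly bi-Lipschitz diffeomorphisms. Hence, for a small fixed $c'>0$, the features in the first item form a set of volume bounded below uniformly in $u$. A greedy action has probability at least $1/K$. By (H4), the probability of the event is bounded below.

On this event every term of $\kappa$ is nonnegative, and one is at least $cc'e^{-C\rho}/K$. Moreover,

$$r(t+1)\ge\langle u_0,w_0+\eta g_0\rangle=r+\eta\kappa .$$

Thus, while $r\le\rho$, it increases by a fixed positive amount with a fixed positive conditional probability. A long enough run of such steps takes it above $\rho$. Therefore $\sup_tr(t)=\infty$ almost surely.

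**Transience.** Put $Z=1+r^2$ and $D=\Delta Z=2\eta r\kappa+\eta^2(\|m_0\|^2+\kappa^2)$. By (1) and Lemma 1, uniformly in $u$ as $r\to\infty$,

$$\mathbb E_tD=\frac{\eta^2(s_0(u)+o(1))}{r},\qquad \mathbb E_tD^2+\mathbb E_t(D^-)^4\le\frac Cr, \tag{8}$$

where $D^-$ is the negative part of $D$. We use the identity

$$\frac1{Z+D}-\frac1Z=-\frac D{Z^2}+\frac{D^2}{Z^2(Z+D)} .$$

Separating the cases $D\ge-Z/2$ and $D<-Z/2$, and using $Z+D\ge1$, we obtain

$$\mathbb E_t\Delta\frac1Z\le\frac1{Z^2}\Big(-\mathbb E_tD+\frac{2\,\mathbb E_tD^2}{Z}+\frac{4\,\mathbb E_t(D^-)^4}{Z^2}\Big).$$

By (8), this is nonpositive when $r\ge\rho_0$, for some deterministic $\rho_0$.

Let $\rho>\rho_1\ge\rho_0$. The radius reaches $[\rho,\infty)$ almost surely. By optional stopping, the probability that it later falls below $\rho_1$ is at most $(1+\rho_1^2)/(1+\rho^2)$. Letting $\rho\to\infty$, and then $\rho_1\to\infty$, shows that $r(t)\to\infty$ almost surely.

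**Growth of the head.** Set $S_T=\eta^2\sum_{t<T}s_0(u(t))/\max(1,r(t))$. If $S_T$ were bounded, (8) and (T1) would make $r(T)^2$ converge, which is impossible. Hence $S_T\to\infty$, and the same two facts give $r(T)^2\sim S_T$.

It follows that $\Delta S_t\sim\eta^2s_0(u(t))/\sqrt{S_t}$. Consequently,

$$\Delta(S_t^{3/2})\sim\tfrac32\eta^2s_0(u(t)),\qquad \Delta(S_t^2)\sim2\eta^2r(t)s_0(u(t)).$$

Summation proves (2), and the equivalence of the outer terms of (3) for $i=0$.

**The accumulator.** For any $i\ge0$, the conditional mean of $\|rm_i\|^2$ is $r(s_i(u)+o(1))$. These means sum to $\Theta(T^{4/3})$. The conditional variance is $O(r^3)=O(t)$. By (T1) with $b_T=T^{4/3}$, the two sums in (3) are equivalent.

**Growth of the hidden groups.** For $i\ge1$, orthogonality gives $\Delta r_i^2=\eta^2\|rm_i\|^2/r_i^2$. As in [9], we pass to the fourth power:

$$\Delta r_i^4=2\eta^2\|rm_i\|^2+\frac{\eta^4\|rm_i\|^4}{r_i^4}.$$

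The first term shows that $r_i(t)^4=\Omega(t^{4/3})$. The second term then has conditional mean $O(t^{-1/3})$. Apply (T2) to this term divided by $t$, and then Kronecker's lemma. Its sum up to $T$ is $o(T)$, which is negligible. This proves (3). ∎

### C.2. Proof of Theorem 3

**One-step estimates.** For an integer $L\ge1$, call a time $t\ge L^3$ *$L$-regular* if all radii lie in $[t^{1/3}/L,\,Lt^{1/3}]$. By Theorem 2, almost surely there is an $L$ for which all large times are $L$-regular. The constants below may depend on $L$.

For a unit vector $e$ and any vector $y$, a unit direction $e'$ of $e+y$ satisfies

$$\|e'-e\|\le2\|y\|,\qquad \|e'-e-(y-\langle y,e\rangle e)\|\le C\|y\|^2 .$$

Apply this with $e=u_i$ and $y=\eta g_i/r_i$. At an $L$-regular time, (1) and Lemma 1 give

$$\mathbb E_t\Delta u_i=\frac{\eta}{r_i^2}\nabla_iV+O(t^{-1}),\qquad \mathbb E_t\|\Delta u\|^2\le Ct^{-1},\qquad \mathbb E_t\|\Delta u\|^4\le Ct^{-5/3}. \tag{9}$$

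Since $V$ is smooth on the compact manifold $\mathcal M$, we have $\Delta V=\langle\nabla V,\Delta u\rangle+O(\|\Delta u\|^2)$. Hence

$$\mathbb E_t\Delta V\ge C^{-1}t^{-2/3}\|\nabla V\|^2-Ct^{-1},\qquad \mathbb E_t(\Delta V)^2\le C\big(t^{-1}\|\nabla V\|^2+t^{-5/3}\big). \tag{10}$$

**Noise over a block.** Let $I_j=[j^3,(j+1)^3)$. Let $\varepsilon_t$ be the centered increment of $V(u)$, or of a coordinate of $u$, multiplied by the indicator that $t$ is $L$-regular. By (9) and (T3), the largest partial sum of $\varepsilon_t$ over $I_j$ has fourth moment at most

$$C\Big(\sum_{t\in I_j}t^{-1}\Big)^2+C\sum_{t\in I_j}t^{-5/3}=O(j^{-2}).$$

This is summable. The maxima therefore tend to zero almost surely, simultaneously for all $L$.

**Progress over a block.** Define

$$V_j=V(u(j^3)),\qquad E_j=\sum_{t\in I_j}t^{-2/3}\|\nabla V(u(t))\|^2,\qquad M_j=\max_{t\in I_j}\|\nabla V(u(t))\| .$$

Note that $\sum_{t\in I_j}t^{-2/3}\to3$. Equations (9) and (10), the noise estimate and the Cauchy–Schwarz inequality give

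$$V_{j+1}-V_j\ge C^{-1}E_j-o(1),\qquad \max_{j^3\le t\le(j+1)^3}\|u(t)-u(j^3)\|\le C\sqrt{E_j}+o(1). \tag{11}$$

At some time in $I_j$, the gradient norm is at most $C\sqrt{E_j}$. Since $\nabla V$ is Lipschitz, (11) implies $M_j\le C\sqrt{E_j}+o(1)$. Therefore

$$V_{j+1}-V_j\ge C^{-1}M_j^2-o(1). \tag{12}$$

**Convergence of the value.** Suppose that $\liminf V_j<\limsup V_j$. By Sard's theorem, the critical values of $V$ form a compact null set. Choose an interval $[\alpha,\alpha']$, with $\alpha<\alpha'$, strictly between the two limits and containing no critical value. The gradient norm is bounded below on $V^{-1}([\alpha,\alpha'])$.

For large $j$, (12) shows that $V_j\in[\alpha,\alpha']$ implies $V_{j+1}\ge V_j$. It also shows that $V_j>\alpha'$ implies $V_{j+1}\ge\alpha$. The sequence thus eventually stays at or above $\alpha$, a contradiction.

Hence $V_j$ converges. By (11) and (12), both $M_j$ and the displacement within $I_j$ tend to zero. Together with $|J_r-V|\le C/r^2$ and compactness, this proves parts 1 and 2.

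**Rate.** Put $F_T=\sum_{t<T}\|\nabla V(u(t))\|^2$ and $b_T=F_T+T^{2/3}$. Since $V$ is bounded, summation by parts gives $\sum_{t<T}t^{2/3}\Delta V=O(T^{2/3})$.

By (10), the conditional means of these terms sum to at least $C^{-1}F_T-O(T^{2/3})$. Their conditional variances sum to $O(T^{1/3}F_T+T^{2/3})=O(b_T^{3/2})$. By (T1),

$$C^{-1}F_T\le O(T^{2/3})+o(b_T).$$

Thus $F_T=O(T^{2/3})$, which is part 3. ∎

## Appendix D. Results in Section 4

### D.1. Proof of Theorem 4

We work on the event $\{u(t)\to u^*\}$.

**Rescaled coordinates.** Theorem 2 gives $r_i(t)\sim c_it^{1/3}$, where

$$c_0^3=\tfrac32\eta^2s_0,\qquad c_i^4=c_0^4\,s_i/s_0 . \tag{13}$$

This proves the second equivalence in (4).

Let $\Pi$ be the orthogonal projection onto $T_{u^*}\mathcal M$, and let $\Lambda$ multiply block $i$ by $c_i$. For $t\ge1$, define

$$\xi_t=t^{-1/3}\Pi w(t),\qquad A=-\Lambda^{-1}\operatorname{Hess}V(u^*)\,\Lambda^{-1},\qquad \tilde\Gamma=c_0\Lambda^{-1}\Gamma(u^*)\Lambda^{-1}.$$

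Then $\xi_t\to0$ and $\Pi u(t)=(\Lambda^{-1}+o(1))\xi_t$. The operator $A$ is symmetric and invertible on $T_{u^*}\mathcal M$. Taylor expansion at $u^*$, together with (1) and Lemma 1, yields

$$\Pi\,\mathbb E_tg=t^{-1/3}\big(-A\xi_t+o(\|\xi_t\|)+O(t^{-1/3})\big),\qquad \mathbb E_t[gg^\top]=t^{-1/3}\big(\tilde\Gamma+o(1)\big), \tag{14}$$

$$V(u^*)-J(w(t))=\tfrac12\xi_t^\top A\xi_t+o(\|\xi_t\|^2)+O(t^{-2/3}). \tag{15}$$

**Balance in one direction.** Let $e$ belong to an orthonormal eigenbasis of $A$, with eigenvalue $\lambda\ne0$. Set $y_t=\langle e,w(t)\rangle=t^{1/3}\langle e,\xi_t\rangle$. Then

$$\Delta y_t^2=2\eta y_t\langle e,g\rangle+\eta^2\langle e,g\rangle^2 .$$

By (14) and $\xi_t\to0$,

$$\mathbb E_t\Delta y_t^2=-2\eta\lambda\langle e,\xi_t\rangle^2+\eta^2t^{-1/3}e^\top\tilde\Gamma e+o\big(\|\xi_t\|^2+t^{-1/3}\big).$$

By Lemma 1(2), the conditional variance is $O(t^{1/3}\|\xi_t\|^2+t^{-1/3})$.

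Put $b_T=T^{2/3}+\sum_{t<T}\|\xi_t\|^2$. The conditional variances sum to $O(b_T^{3/2})$, and $y_T^2=o(T^{2/3})$. Summing the increments and using (T1) gives

$$\lambda\sum_{t<T}\langle e,\xi_t\rangle^2=\frac{3\eta}{4}\,e^\top\tilde\Gamma e\;T^{2/3}+o(b_T). \tag{16}$$

Divide by $\lambda$ and sum over the eigenbasis. This gives $b_T=O(T^{2/3})+o(b_T)$, hence $b_T=O(T^{2/3})$. The error in (16) is therefore $o(T^{2/3})$.

**Regret.** Sum (16) over the eigenbasis and use (15):

$$\sum_{t<T}\big(V(u^*)-J(w(t))\big)=\frac{3\eta}{8}\operatorname{tr}\tilde\Gamma\;T^{2/3}+o(T^{2/3}).$$

By (13),

$$\operatorname{tr}\tilde\Gamma=c_0\sum_i\frac{s_i}{c_i^2}=\frac2{3\eta^2}\sum_ic_i^2 .$$

Since $\|w(T)\|^2\sim T^{2/3}\sum_ic_i^2$, this proves (4).

The trace is positive, so (16) also gives $\sum_{t<T}\|\xi_t\|^2=\Theta(T^{2/3})$. By nondegeneracy, $\|\nabla V(u(t))\|$ is comparable to $\|\xi_t\|$ for large $t$. The rate of Theorem 3 is thus attained.

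**Unstable points.** If $u^*$ is not a local maximum, $A$ has a negative eigenvalue. For this eigenvalue, the left side of (16) is nonpositive. If $u^*$ is identifiable, Lemma 1(4) makes the right side eventually positive. The event $\{u(t)\to u^*\}$ then has probability zero. ∎

### D.2. Proof of Corollary 5

The perturbed environment satisfies (H3), and satisfies (H4) with a smaller $c$. Its greedy value is

$$V_\beta(u)=V(u)+\langle\beta,\mu(u)\rangle,$$

where $\mu(u)$ is the mean feature of the greedy action at step 1.

The density of the step-1 features is a marginal of $p_a$. It is therefore Schwartz and bounded below near $0$. Apply Lemma 1(1) and (1) to the one-step environment with these features and return $\langle\beta,x_{1,a_1}\rangle$. They show that $\mu$ is smooth and that, for $\beta\perp u$,

$$\big\langle\beta,\nabla\langle\beta,\mu\rangle(u)\big\rangle=\lim_{r\to\infty}r\,\mathbb E\Big\langle\beta,\ x_{1,a_1}-\sum_b\sigma_{1,b}x_{1,b}\Big\rangle^2 .$$

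The right side is $\beta^\top\Gamma(u)\beta$ for the one-step environment with $G_1\equiv1$. It is positive for $\beta\ne0$, by Lemma 1(4).

Thus the linear map $\beta\mapsto\nabla\langle\beta,\mu\rangle(u)$ is onto $T_u\mathcal M$ for every $u$. The smooth map $(u,\beta)\mapsto(u,\nabla V_\beta(u))$ is therefore transverse to the zero section of $T\mathcal M$. By the parametric transversality theorem [22, §2.3], so is $u\mapsto(u,\nabla V_\beta(u))$ for almost every $\beta$. For such $\beta$, all critical points of $V_\beta$ are nondegenerate, hence finite in number.

By Theorem 3(2), $u(t)$ converges to one of them. Every direction is identifiable, so Theorem 4 shows that the limit is almost surely a strict local maximum and that (4) holds. ∎

### D.3. Proof of Proposition 6

Let $X_1$ and $X'$ be independent standard Gaussian arrays in $\mathbb R^{d\times2}$. Fix $\varrho\in(0,1)$. The features are $X_1$ at step 1 and $\varrho X_1+\sqrt{1-\varrho^2}\,X'$ at step 2, whatever the first action. Take $R=1+\mathbf 1\{a_1\ne a_2\}$ and zero baselines. Hypotheses (H3) and (H4) hold.

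The score gaps $\zeta_h=\langle u,x_{h,1}-x_{h,2}\rangle$ are centered Gaussian variables with correlation $\varrho$. With $\chi(\zeta)=\ell(r\zeta)-\frac12$,

$$J_r(u)=\tfrac32-2\,\mathbb E[\chi(\zeta_1)\chi(\zeta_2)].$$

The function $\chi$ is odd and nondecreasing, so $\chi(\zeta_1)\,\mathbb E[\chi(\zeta_2)\mid\zeta_1]\ge0$. Hence $J\le3/2=J(0)$.

The two gaps have opposite signs with probability $\arccos(\varrho)/\pi$. Thus $V\equiv1+\arccos(\varrho)/\pi$. By Theorem 3, $J(w(t))$ converges almost surely to this number, which is at most $1+\varepsilon$ when $\varrho$ is close enough to $1$. ∎
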